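# A Short Proof of the Null Limits of Rank Based Tests for High Dimensional White Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen, Song and Feng (2022) obtained Gumbel limits for maxima of lagged rank correlations under cross-sectional dependence. This note derives their three limit theorems, for simple linear rank statistics, non-degenerate U-statistics and degenerate U-statistics, from one elementary argument. We compute the limiting expectation of one explicit smooth function by interpolation, and recover the maximum from a two-sided inequality. The proof needs no moderate deviation theorem, no strong Gaussian approximation and no inclusion–exclusion. It also accounts for the serial dependence among the lagged pairs, and it lets the dimension grow faster than in the original statements.

## 1. Introduction

Testing for white noise is a basic diagnostic step in time series analysis. When the dimension is large, it is natural to take the largest of all lagged correlations between component series. Rank correlations make such a test insensitive to heavy tails, and an extreme value limit supplies its critical value.

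Limits of this kind were proved for tests of mutual independence by Han, Chen and Liu (2017) and Drton, Han and Shi (2020). Chen, Song and Feng (2022), henceforth CSF, treated white noise with dependent components. Their central results are the null limits in their Theorems 1, 4 and 7. The last of these concerns the degenerate U-statistics that they recommend for practice, and has by far the longest proof.

That proof evaluates joint exceedance probabilities of every order and applies the Bonferroni inequalities. It relies on the moderate deviation theorem of Drton, Han and Shi (2020), the Gaussian approximation of Zaitsev (1987) and an inequality of Arcones and Giné (1993). It also needs two lemmas on joint tails of Gaussian quadratic forms and a graph enumeration from Feng, Jiang, Li and Liu (2022). Shi (2026) gives a general account of this Bonferroni scheme.

A different line of work compares smooth functions of the data with their Gaussian counterparts. Cai and Hu (2026) treat maxima of canonical U-statistics of order two from independent observations; for bounded kernels they allow the logarithm of the dimension to be $o(n^{1/10})$. Chernozhukov, Chetverikov, Kato and Koike (2026) and He and Cheng (2026) obtain sharp rates for sums of independent vectors over rectangles. None of these results is used below.

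Our problem is the following. We observe $\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^p$ with continuous marginal distributions, and work throughout under
$$H_0:\ \varepsilon_1,\dots,\varepsilon_n\ \text{are independent and identically distributed.}$$
The common law, the dimension $p$ and the number $K$ of lags may depend on $n$. We assume that $N=Kp^2\to\infty$.

This note makes three contributions.

1. One self-contained lemma gives all three limits. The usual smooth maximum $\beta^{-1}\log\sum_l e^{\beta u_l}$ is used with $\beta\gg\log N$, so that it is uniformly close to $\max_l u_l$. We keep $\beta$ *fixed* on the Gumbel scale and let it grow only after $n\to\infty$. A plain Taylor expansion then suffices, and cross-sectional dependence enters only through pairs of indices.
2. The pairs $(\varepsilon_{t,i},\varepsilon_{t+k,j})$ are in general dependent over $t$, even under $H_0$, whereas the results that CSF apply to them are stated for independent observations. The present proof handles this dependence directly.
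3. The growth conditions are weaker. In particular, $N$ need not be polynomial in $n$ for the first two families.

The individual devices are known. Interpolation of smooth maxima, and the stability of their derivatives, come from Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013, 2015). See Röllin (2013) for interpolation under local dependence. The separation of weakly and strongly correlated pairs goes back to Berman (1964), and the Gaussian tail constant to Zolotarev (1961). Our exponential sum is a low temperature partition function, as in Bovier, Kurkova and Löwe (2002). Smoothing by Gumbel noise is standard and appears, for example, in He and Cheng (2026). The resampling bound in Section S.2 follows the method of Chatterjee (2007).

Section 2 states the theorems for the three families, and Section 3 concludes. The supplement contains all proofs.

## 2. Rank based tests

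Write $l=(i,j,k)$ for one of the $N$ triples with $1\le i,j\le p$ and $1\le k\le K$. Put
$$n_l=n-k,\qquad n_*=n-K,\qquad Z_{t,l}=(\varepsilon_{t,i},\varepsilon_{t+k,j})\quad(1\le t\le n_l).$$
All statistics depend only on ranks, so we take every $\varepsilon_{t,i}$ to be uniform on $[0,1]$. Each $Z_{t,l}$ is then uniform on $[0,1]^2$. Scores and kernels do not depend on $n$.

We state growth conditions in terms of $n_*$. The estimates of CSF treat $n-k$ as being of order $n$, and in that case $n_*$ can be replaced by $n$. Their dependence assumption for a symmetric $N\times N$ matrix $(\sigma_{lr})$ is the following.

**(A1)** There are a constant $\varrho<1$ and positive sequences $\delta_N=o(1/\log N)$ and $\varsigma_N\to0$ with two properties. First, $|\sigma_{lr}|\le\varrho$ for $l\ne r$. Second, all but $o(N)$ rows contain fewer than $N^{\varsigma_N}$ entries of modulus at least $\delta_N$.

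### 2.1 Simple linear rank statistics

Let $Q_t$ and $\tilde Q_t$ be the ranks of the two coordinates of $Z_{t,l}$ within $Z_{1,l},\dots,Z_{n_l,l}$. Define
$$V_l=n_l^{-1/2}\sum_{t=1}^{n_l}f\Big(\frac{Q_t}{n_l+1}\Big)\,g\Big(\frac{\tilde Q_t}{n_l+1}\Big).$$

**(L)** The functions $f,g$ on $[0,1]$ are Lipschitz and non-constant. The correlation matrix of $(V_l)$ satisfies (A1).

**Theorem 1.** *Assume (L) and $\log N=o(n_*^{1/5})$. For every $y\in\mathbb R$,*
$$P\Big\{\max_l\frac{(V_l-EV_l)^2}{\operatorname{var}V_l}-2\log N+\log\log N\le y\Big\}\to\exp(-\pi^{-1/2}e^{-y/2}).$$

This contains Theorem 1 of CSF, where $N$ is polynomial in $n$. The proof shows that any one of the variances may serve as a common denominator. It also shows that the permutation formulas used by CSF may replace the exact mean and variance.

**Example 1.** Spearman's rho corresponds to $f(x)=g(x)=x-1/2$.

### 2.2 Non-degenerate U-statistics

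A kernel $h$ on $([0,1]^2)^m$ is *rank-based* if, in the absence of ties, its value depends only on the two vectors of coordinatewise ranks. Let $U_l$ be the average of $h(Z_{t_1,l},\dots,Z_{t_m,l})$ over distinct $t_1,\dots,t_m\le n_l$. Symmetrizing $h$ does not change $U_l$, so we take $h$ symmetric. Let $h_d$ be the integral of $h$ over its last $m-d$ arguments.

**(U)** The kernel is bounded and rank-based, and $h_1$ is not almost everywhere constant. The correlation matrix of $(U_l)$ satisfies (A1).

**Theorem 2.** *Assume (U) and $\log N=o(n_*^{1/3})$. For every $y\in\mathbb R$,*
$$P\Big\{\max_l\frac{(U_l-EU_l)^2}{\operatorname{var}U_l}-2\log N+\log\log N\le y\Big\}\to\exp(-\pi^{-1/2}e^{-y/2}).$$

This contains Theorem 4 of CSF, where $N$ is again polynomial in $n$. As before, the numbers $n_l\operatorname{var}U_l$ are interchangeable.

**Example 2.** Kendall's tau has a kernel of this type, with $m=2$.

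### 2.3 Degenerate U-statistics

The kernel condition is (C6) of CSF.

**(D1)** The kernel is bounded, symmetric and rank-based, and $h_1=0$ almost everywhere. In the absence of ties,
$$h_2(z_1,z_2)=\sum_{v\ge1}\lambda_v\phi_v(z_1)\phi_v(z_2).$$
Here the $\phi_v$ are orthonormal and uniformly bounded, $\lambda_1\ge\lambda_2\ge\dots\ge0$, and $\Lambda=\sum_v\lambda_v\in(0,\infty)$.

Let $\mu$ be the multiplicity of $\lambda_1$, and set
$$\kappa=\prod_{v>\mu}(1-\lambda_v/\lambda_1)^{-1/2},\qquad a_N=2\log N+(\mu-2)\log\log N.$$
For an integer $M=M_n$ with $\lambda_M>0$, define
$$\omega_{l,v}=n_l^{-1/2}\sum_{t=1}^{n_l}\phi_v(Z_{t,l}),\qquad \omega_l=(\omega_{l,v})_{v\le M},\qquad \Xi_{lr}=\operatorname{cov}(\omega_l,\omega_r),\qquad \rho_{lr}=\|\Xi_{lr}\|_{\rm op}.\tag{2.1}$$

**(D2)** For some such $M$, we have $(\log N)\sum_{v>M}\lambda_v\to0$, and $(\rho_{lr})$ satisfies (A1).

**Theorem 3.** *Assume (D1), (D2) and $\log N=o(n_*^{1/3})$. For every $y\in\mathbb R$,*
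$$P\Big\{\max_l\frac{n_l-1}{\lambda_1\binom m2}U_l-a_N+\frac{\Lambda}{\lambda_1}\le y\Big\}\to\exp\Big\{-\frac{\kappa}{\Gamma(\mu/2)}e^{-y/2}\Big\}.$$

**Remark.** This contains Theorem 7 of CSF. They assume $\log N=o(n^\theta)$ and take $M=\lfloor n^{(1-3\theta)/5}\rfloor$. When infinitely many eigenvalues are positive, their choice of $\theta<1/3$ ensures $\sum_{v>M}\lambda_v=O(n^{-\theta})$. This gives our growth condition and the first half of (D2).

Their condition (C7) requires $\|\sum_{r\ne l}\Xi_{lr}\Xi_{lr}^\top\|_{\rm op}\le\delta<1$, so that $\rho_{lr}\le\sqrt\delta$ for $l\neq r$. It also imposes the row condition of (A1) on $(\rho_{lr})$ at the threshold $\delta_N^{1+c}=o(1/\log N)$. This gives the second half of (D2).

When finitely many eigenvalues are positive, CSF set $\theta=1/3$, and $M$ must be read as the number of positive eigenvalues. Their formula would give $M=1$, and Section S.5 shows that the statement is false with that value.

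**Example 3.** Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and Bergsma–Dassios–Yanagimoto's $\tau^*$ satisfy (D1), and Drton, Han and Shi (2020) obtain the exponents $\theta<1/8$ for them. Theorem 3 allows $\log N=o(n_*^{1/3})$, provided (A1) holds for the larger $M$ that (D2) then requires.

## 3. Conclusion

The three null limits are instances of one statement about squared norms of bounded, locally dependent sums. That statement follows from interpolation at a fixed value of the smoothing parameter. The power and optimality theorems of CSF are separate results and are not revisited here.

## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30.

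Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.

Chen, D., Song, F. and Feng, L. (2022). Rank based tests for high dimensional white noise. arXiv:2204.08402.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

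Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48.

Feng, L., Jiang, T., Li, X. and Liu, B. (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.

Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. *Biometrika* 104.

He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. Henri Poincaré Probab. Stat.* 49.

Shi, H. (2026). A note on the finite-exceedance dependence principle for sum–maximum asymptotic independence. arXiv:2611.03351.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.

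Zolotarev, V. M. (1961). Concerning a certain probability problem. *Theory Probab. Appl.* 6.

---

## Supplement: Proof of Theorems

Constants $C$ do not depend on $n,p,K,M$, on indices, or on the moment order $q$. We write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean norm. With $q_N=2\lceil\log N\rceil$, any $N$ random variables satisfy
$$E\max_l|R_l|\le N^{1/q_N}\max_l\|R_l\|_{q_N}\le2\max_l\|R_l\|_{q_N}.\tag{S.1}$$
The proof of Theorem 3 uses only Sections S.1 and S.4.

### S.1 Lemmas common to the three families

Call a function of $d$ points of $[0,1]^2$ *canonical* if its integral over any one point vanishes identically. Call a function $\phi$ on $[0,1]^2$ *centered* if $\bar\phi(x'):=\int_0^1\phi(x,x')\,dx$ vanishes almost everywhere.

**Lemma 1.** *If $\psi$ is canonical of order $d$ and $|\psi|\le b$, then for every even $q\geq 2$,*
$$\Big\|\sum_{t_1,\dots,t_d\ \rm distinct}\psi(Z_{t_1,l},\dots,Z_{t_d,l})\Big\|_q\le b\,(6dq\,n_l)^{d/2}.$$

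**Proof.** Expand the $q$th moment as a sum over $(t_1,\dots,t_J)$, where $J=dq$. Join two positions if their values differ by $0$ or $\pm k$. At an isolated position, $Z_{t,l}$ is independent of the variables at all other positions, so the term vanishes.

If no position is isolated, two-color a spanning forest and enlarge the smaller color class to size $J/2$. Every remaining position is joined to this set. There are at most $2^J$ choices of the set, $n_l^{J/2}$ choices of its values, and $(3J/2)^{J/2}$ choices of the other values. Hence at most $(6Jn_l)^{J/2}$ terms survive, each bounded by $b^q$. $\square$

We record two facts about a bounded symmetric rank-based kernel. The Hoeffding decomposition is the algebraic identity $U_l=h_0+\sum_{d=1}^m\binom md H_l^{(d)}$. Here $H_l^{(d)}$ is a U-statistic with a bounded canonical kernel $h^{(d)}$. In particular, $h^{(1)}=h_1-h_0$ and $h^{(2)}(z_1,z_2)=h_2(z_1,z_2)-h_1(z_1)-h_1(z_2)+h_0$. Lemma 1 gives
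$$\|H_l^{(d)}\|_q\le C(q/n_l)^{d/2}.\tag{S.2}$$
Next, for distinct $x_1',\dots,x_m'$,
$$\int h\big((x_1,x_1'),\dots,(x_m,x_m')\big)\,dx_1\cdots dx_m=h_0.\tag{S.3}$$
Indeed, the integral depends only on the ordering of the $x_i'$. By symmetry it does not depend on that ordering either.

The following lemma is the core of the argument.

**Lemma 2.** *Let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ be fixed and summable. Let $M=M_n$ satisfy $\sum_{v>M}\lambda_v\to0$. Let $\phi_1,\dots,\phi_M$ be orthonormal, centered and bounded by a fixed constant. Suppose that the matrix $(\rho_{lr})$ in (2.1) satisfies (A1) and that $\log N=o(n_*^{1/3})$. Then, with $c_0=\kappa/\Gamma(\mu/2)$,*
$$P\Big\{\max_l\sum_{v\le M}\lambda_v\omega_{l,v}^2-a_N\le y\Big\}\to\exp(-c_0e^{-y/2}).$$

**Proof.** Let $A=\operatorname{diag}(\sqrt{\lambda_v})_{v\le M}$, and write
$$S_l=A\omega_l=\sum_t\xi_{t,l},\qquad \xi_{t,l}=n_l^{-1/2}\big(\sqrt{\lambda_v}\,\phi_v(Z_{t,l})\big)_{v\le M}.$$
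Summability of the $\lambda_v$ and centering of the $\phi_v$ give
$$|\xi_{t,l}|\le Cn_l^{-1/2},\qquad E(\xi_{t,l}\mid\varepsilon_s,\ s\ne t)=0.\tag{S.4}$$
In particular, $\xi_{t,l}$ is uncorrelated with $\xi_{t',l}$ for $t'>t$. Thus $\Sigma_{lr}=\operatorname{cov}(S_l,S_r)=A\Xi_{lr}A$ satisfies $\Sigma_{ll}=A^2$ and $\|\Sigma_{lr}\|_{\rm op}\le\rho_{lr}$.

Let $G=(G_l)$ be a mean zero Gaussian vector with the covariance of $S=(S_l)$. Let $G^0$ have independent $N(0,A^2)$ blocks, and let $\zeta$ have distribution function $\exp(-e^{-x})$. Take $G$, $G^0$, $\zeta$ and the data to be independent.

**Step I: the test function.** Put $\tau=(a_N+1)^{1/2}$. For $x\in\mathbb R^M$, let $u(x)=2\tau\{(1+|x|^2)^{1/2}-\tau\}$. This function increases with $|x|$, and
$$|x|^2-a_N=u(x)+\frac{u(x)^2}{4\tau^2}.\tag{S.5}$$
Fix $\beta\ge1$ and $y\in\mathbb R$; constants may depend on both. For $x=(x_l)\in(\mathbb R^M)^N$, define
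$$e_l=e^{\beta\{u(x_l)-y\}},\qquad W=\sum_le_l,\qquad F(x)=e^{-W}.$$
Steps II–IV will show that
$$EF(S)\to\exp\Big\{-c_0\,\Gamma\Big(1-\frac1{2\beta}\Big)e^{-y/2}\Big\}.\tag{S.6}$$

The first three derivatives of $(1+|x_l|^2)^{1/2}$, as multilinear forms, are bounded by absolute constants. Hence $\|\nabla^je_l\|_{\rm op}\le C\tau^je_l$ for $j=1,2,3$. Denote the gradient blocks of $F$ by $F_l$. Its Hessian blocks are
$$F_{lr}=F\,\big(\nabla e_l\nabla e_r^\top-1_{l=r}\nabla^2e_l\big).$$
A shift $w$ with $\|w\|:=\max_l|w_l|\le1/(4\beta\tau)$ changes each $e_l$ by a factor between $1/2$ and $2$. Differentiating $F_{lr}$ along such a shift gives
$$\|F_{lr}(x+w)-F_{lr}(x)\|_{\rm op}\le C\tau^3\|w\|\,\pi_{lr}(x),\qquad \pi_{lr}=(1+W)e^{-W/2}(e_le_r+1_{l=r}e_l).\tag{S.7}$$
These weights have a bounded sum:
$$\sum_{l,r}\pi_{lr}=W(1+W)^2e^{-W/2}\le C.$$

**Step II: independent Gaussian blocks.** Let $\Psi(x)=P(\chi^2_\mu>x)$, so that $\Psi(x)\sim(x/2)^{\mu/2-1}e^{-x/2}/\Gamma(\mu/2)$ as $x\to\infty$. It follows that
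$$N\Psi(a_N+x)\to\frac{e^{-x/2}}{\Gamma(\mu/2)}\ \text{ locally uniformly},\qquad N\Psi(a_N-x)\le C(1+x)e^{x/2}\quad(x\ge0).\tag{S.8}$$
For the inequality with $x\le a_N$, use $\Psi(s)\asymp(1+s)^{\mu/2-1}e^{-s/2}$ on $[0,\infty)$ and $(1+a_N)/(1+a_N-x)\le1+x$. For $x\ge a_N$ the left side is constant.

For large $n$, write $|G_1^0|^2=\chi^2_\mu+\eta_M$. Here $\eta_M=\sum_{\mu<v\le M}\lambda_vY_v^2$, and the $Y_v$ are independent standard normals, independent of the first term. We have $\eta_M\le\eta:=\sum_{v>\mu}\lambda_vY_v^2$ and $\eta_M\to\eta$ almost surely. Conditioning on $G_1^0$ gives
$$p_n:=E\{1-e^{-e_1(G^0)}\}=P\{u(G_1^0)>y'\},\qquad y'=y-\zeta/\beta.$$

Now condition on $\zeta$ and $(Y_v)$. By (S.5), the event $u(G_1^0)>y'$ always implies $\chi^2_\mu>a_N+y'-\eta$. Once $2\tau^2\ge-y'$, it is exactly the event
$$\chi^2_\mu>a_N+y'+y'^2/(4\tau^2)-\eta_M.$$
By (S.8), $N$ times its conditional probability tends to $e^{(\eta-y')/2}/\Gamma(\mu/2)$. It is also at most $C(1+x)e^{x/2}$ with $x=|y|+|\zeta|+\eta$. This bound is integrable, because $\lambda_{\mu+1}<1$ and $Ee^{c|\zeta|}<\infty$ for $c<1$.

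Since $Ee^{\eta/2}=\kappa$ and $Ee^{\zeta/(2\beta)}=\Gamma(1-1/(2\beta))$, dominated convergence yields
$$Np_n\to c_0\,\Gamma(1-1/(2\beta))\,e^{-y/2}.$$
Therefore $EF(G^0)=(1-p_n)^N$ has the limit in (S.6).

**Step III: from $G^0$ to $G$.** Remove from $W$ the $o(N)$ exceptional indices of (A1). This changes each of $EF(G)$ and $EF(G^0)$ by at most $o(N)p_n=o(1)$. Within this step, all sums run over the remaining indices.

For $X=\sqrt s\,G+\sqrt{1-s}\,G^0$ with $0<s<1$, Gaussian integration by parts gives
$$\Big|\frac d{ds}EF(X)\Big|=\frac12\Big|\sum_{l\ne r}E\big(F\,\nabla e_l^\top\Sigma_{lr}\nabla e_r\big)\Big|\le C\tau^2\sum_{l\ne r}\rho_{lr}\,E(Fe_le_r),$$
with all functions evaluated at $X$. Since $\sum_{l,r}Fe_le_r=W^2e^{-W}\le1$, the pairs with $\rho_{lr}<\delta_N$ contribute at most $C\tau^2\delta_N=o(1)$.

There are at most $N^{1+\varsigma_N}$ other pairs. Fix $\gamma$ with $1/4<\gamma<1/\{2(1+\varrho)\}$. By (S.5),
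$$e_le^{-e_l}\le\min(1,e_l)\le e_l^{\gamma/\beta}\le Ce^{\gamma(|X_l|^2-a_N)}.$$
The eigenvalues $\nu_j$ of the covariance matrix of $(X_l,X_r)$ are at most $1+\varrho$, and their sum is at most $2\sum_v\lambda_v$. Hence
$$E(Fe_le_r)\le Ce^{-2\gamma a_N}\prod_j(1-2\gamma\nu_j)^{-1/2}\le Ce^{-2\gamma a_N}=N^{-4\gamma+o(1)}.$$
These pairs contribute at most $N^{1-4\gamma+o(1)}=o(1)$. Both bounds are uniform in $s$, so $EF(G)-EF(G^0)\to0$.

**Step IV: from $G$ to $S$.** Now let $X=\sqrt s\,S+\sqrt{1-s}\,G$. Integrating by parts in $G$ gives
$$2\frac d{ds}EF(X)=s^{-1/2}\sum_{l,t}E\{\xi_{t,l}^\top F_l(X)\}-\sum_{l,r}\langle\Sigma_{lr},EF_{lr}(X)\rangle,\tag{S.9}$$
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product of matrices.

Let $\mathcal N_t$ be the set of $(t',r)$ for which $Z_{t',r}$ involves $\varepsilon_t$. It has at most two elements for each $r$. Let $D_t$ be the part of $S$ formed by the corresponding summands $\xi_{t',r}$.

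The vector $X-\sqrt sD_t$ does not involve $\varepsilon_t$, so (S.4) gives $E\{\xi_{t,l}^\top F_l(X-\sqrt sD_t)\}=0$. Therefore
$$s^{-1/2}E\{\xi_{t,l}^\top F_l(X)\}=\sum_{(t',r)\in\mathcal N_t}\int_0^1E\{\xi_{t,l}^\top F_{lr}(X-\vartheta\sqrt sD_t)\,\xi_{t',r}\}\,d\vartheta.$$

Fix one term. The pair $(\xi_{t,l},\xi_{t',r})$ involves at most three observations. Delete from $X$ every summand that involves any of them, and call the result $X^\circ$. Then $X^\circ$ is independent of the pair. At most six summands are deleted from each block, so
$$\|X-X^\circ\|+\|D_t\|\le Cn_*^{-1/2}=o(1/\tau).$$
Replace the argument of $F_{lr}$ by $X^\circ$, factor the expectation, and then replace $EF_{lr}(X^\circ)$ by $EF_{lr}(X)$. By (S.4) and (S.7), applied at the base point $X$, the term equals
$$\big\langle E(\xi_{t,l}\xi_{t',r}^\top),\,EF_{lr}(X)\big\rangle+O\Big(\frac{\tau^3\,E\pi_{lr}(X)}{\sqrt{n_*n_ln_r}}\Big).$$

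By (S.4), summands outside $\mathcal N_t$ are uncorrelated with $\xi_{t,l}$. The leading terms thus cancel the last sum in (S.9) exactly. For given $(l,r)$ there are at most $2\min(n_l,n_r)\le2\sqrt{n_ln_r}$ terms. Since $\sum_{l,r}\pi_{lr}\le C$, we obtain
$$|EF(S)-EF(G)|\le C\tau^3n_*^{-1/2}\to0.$$
This proves (S.6).

**Step V: recovering the maximum.** Put $u_*=\max_lu(S_l)$ and
$$L_\beta=\beta^{-1}\Big\{\log\sum_le^{\beta u(S_l)}+\zeta\Big\}.$$
Then $P(L_\beta\le y)=EF(S)$ exactly. By (S.6), $L_\beta$ converges in law to the asserted limit shifted by $2\log\Gamma(1-1/(2\beta))$. These shifts are bounded for $\beta\ge1$ and vanish as $\beta\to\infty$.

For $\beta>1$, the inequalities $e^{\beta u_*}\le\sum_le^{\beta u(S_l)}\le e^{(\beta-1)u_*}\sum_le^{u(S_l)}$ read
$$\frac{L_\beta-L_1}{\beta-1}\le u_*-L_\beta\le-\frac\zeta\beta.$$
Hence $\lim_{\beta\to\infty}\limsup_nP(|u_*-L_\beta|>\epsilon)=0$ for every $\epsilon>0$, and $u_*$ has the asserted limit law. Finally, (S.5) gives $\max_l|S_l|^2-a_N=u_*+o_P(1)$. $\square$

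For the first two families we need the scalar case with a remainder.

**Lemma 3.** *Let $\phi$ be bounded and centered with $\int\phi^2=1$, and put $\omega_l=n_l^{-1/2}\sum_t\phi(Z_{t,l})$. Let $T_l=\sigma\omega_l+R_l$, where $\sigma>0$ is fixed and*
$$\max_l\|R_l\|_2=o(1/\log N),\qquad\max_l\|R_l\|_{q_N}=o(1/\sqrt{\log N}).$$
*Suppose that the correlation matrix of $(T_l)$ satisfies (A1) and that $\log N=o(n_*^{1/3})$. If $c_l=o(1/\sqrt{\log N})$ and $s_l^2=\sigma^2+o(1/\log N)$ uniformly in $l$, then*
$$P\Big\{\max_l\frac{(T_l-c_l)^2}{s_l^2}-2\log N+\log\log N\le y\Big\}\to\exp(-\pi^{-1/2}e^{-y/2}).$$
*The choices $c_l=ET_l$ and $s_l^2=\operatorname{var}T_l$ are admissible.*

**Proof.** As in (S.4), $\omega_l$ has mean zero and variance one. Thus $ET_l=ER_l$, and the Cauchy–Schwarz inequality gives, uniformly,
$$\operatorname{cov}(T_l,T_r)=\sigma^2\operatorname{cov}(\omega_l,\omega_r)+o(1/\log N).$$
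This proves the last assertion. It also shows that $(\rho_{lr})$ satisfies (A1), with $\varrho$ replaced by $(1+\varrho)/2$ and $\delta_N$ increased by $o(1/\log N)$.

Lemma 2 with the single eigenvalue $\lambda_1=1$ gives the stated limit for $\max_l\omega_l^2$. In particular, $\max_l|\omega_l|=O_P(\sqrt{\log N})$. By (S.1), $\max_l|R_l-c_l|=o_P(1/\sqrt{\log N})$. Hence $\max_l|(T_l-c_l)^2/s_l^2-\omega_l^2|=o_P(1)$. $\square$

### S.2 Proof of Theorem 1

Adding constants to $f$ and $g$ shifts $V_l$ by a deterministic amount, so assume $\int f=\int g=0$. Put $\sigma^2=\int f^2\int g^2$ and $\phi(x,x')=f(x)g(x')/\sigma$. For fixed $l$, let
$$\alpha_t=f\Big(\frac{Q_t}{n_l+1}\Big)-f(\varepsilon_{t,i}),\qquad\tilde\alpha_t=g\Big(\frac{\tilde Q_t}{n_l+1}\Big)-g(\varepsilon_{t+k,j}).$$
Then $V_l=\sigma\omega_l+R_l$, where
$$\sqrt{n_l}\,R_l=\sum_t\alpha_tg(\varepsilon_{t+k,j})+\sum_t\tilde\alpha_tf(\varepsilon_{t,i})+\sum_t\alpha_t\tilde\alpha_t.$$

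Given $\varepsilon_{t,i}$, the variable $Q_t-1$ is binomial with parameters $n_l-1$ and $\varepsilon_{t,i}$. Hoeffding's inequality and the Lipschitz property give $\|\alpha_t\|_q\le C\sqrt{q/n_l}$, and likewise for $\tilde\alpha_t$. So the third sum has $L^q$ norm at most $Cq$.

Call the first sum $B$, and let $q\le n_l$ be even. For a given $t$, let $\alpha_t'$ and $B'$ result from replacing $\varepsilon_{t+k}$ by an independent copy. This alters at most two of the pairs $Z_{s,l}$ and moves every other rank by at most one. Hence $|\alpha_t-\alpha_t'|\le C/n_l$ and $|B-B'|\le C$.

The variable $g(\varepsilon_{t+k,j})$ has mean zero and is independent of $(\alpha_t',B')$. Also $B'$ has the law of $B$, and $|B^{q-1}-B'^{q-1}|\le Cq(|B|^{q-2}+|B'|^{q-2})$. Hölder's inequality now gives
$$EB^q=\sum_tE\big\{g(\varepsilon_{t+k,j})(\alpha_tB^{q-1}-\alpha_t'B'^{q-1})\big\}\le C\|B\|_q^{q-1}+Cq\sqrt{qn_l}\,\|B\|_q^{q-2}.$$
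Thus $\|B\|_q\le Cq^{3/4}n_l^{1/4}$. The second sum obeys the same bound, by resampling $\varepsilon_t$ instead.

Altogether $\|R_l\|_q\le Cq^{3/4}n_*^{-1/4}$. Taking $q=2$ and $q=q_N$ verifies the hypotheses of Lemma 3 when $\log N=o(n_*^{1/5})$, which proves the theorem.

The mean and variance of $V_l$ under a uniform permutation of the ranks are products of Riemann sums, equal to $O(n_l^{-3/2})$ and $\sigma^2+O(1/n_l)$. They too are admissible in Lemma 3. $\square$

### S.3 Proof of Theorem 2

By (S.3), $h^{(1)}$ is centered. Put $\sigma=m\|h^{(1)}\|_2>0$ and $\phi=mh^{(1)}/\sigma$. The Hoeffding decomposition and (S.2) give, for even $q\le n_*$,
$$\sqrt{n_l}\,(U_l-h_0)=\sigma\omega_l+R_l,\qquad\|R_l\|_q\le Cq\,n_*^{-1/2}.$$
Since $\log N=o(n_*^{1/3})$, Lemma 3 applies. $\square$

### S.4 Proof of Theorem 3

Divide $h$ by $\lambda_1$, so that $\lambda_1=1$, and discard the terms with $\lambda_v=0$. We first check that every $\phi_v$ is centered. The expansion in (D1) converges uniformly and $h_0=0$, so (S.3) gives
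$$\sum_v\lambda_v\bar\phi_v(x_1')\bar\phi_v(x_2')=0\quad\text{almost everywhere.}$$
Multiply by $\bar\phi_w(x_1')\bar\phi_w(x_2')$ and integrate. This yields $\sum_v\lambda_v(\int\bar\phi_v\bar\phi_w)^2=0$, and the term $v=w$ shows that $\bar\phi_w=0$ almost everywhere.

Since $h_1=0$ almost everywhere, we have almost surely $H_l^{(1)}=0$ and
$$(n_l-1)H_l^{(2)}=\frac1{n_l}\sum_{s\ne t}h_2(Z_{s,l},Z_{t,l})=\sum_v\lambda_v\omega_{l,v}^2-\frac1{n_l}\sum_t\sum_v\lambda_v\phi_v(Z_{t,l})^2.$$
Consequently
$$\frac{n_l-1}{\binom m2}U_l+\Lambda=\sum_{v\le M}\lambda_v\omega_{l,v}^2+R_l,\tag{S.10}$$
where
$$R_l=\sum_{v>M}\lambda_v\omega_{l,v}^2-\frac1{n_l}\sum_t\Big\{\sum_v\lambda_v\phi_v(Z_{t,l})^2-\Lambda\Big\}+\frac{n_l-1}{\binom m2}\sum_{d=3}^m\binom mdH_l^{(d)}.$$

Lemma 1 with $d=1$ gives $\|\omega_{l,v}^2\|_q\le Cq$. It also applies to the expression in braces, which is bounded and has mean zero. The last sum is controlled by (S.2). With $q=q_N$ we obtain
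$$\max_l\|R_l\|_q\le C\Big\{q\sum_{v>M}\lambda_v+\Big(\frac q{n_*}\Big)^{1/2}+\frac{q^{3/2}}{n_*^{1/2}}\Big\}\to0.$$
By (S.1), $\max_l|R_l|=o_P(1)$. The theorem follows from (S.10) and Lemma 2. $\square$

### S.5 The choice of $M$ for kernels of finite rank

This example justifies the last paragraph of the Remark and is not used in the proofs.

Let $P_1,P_2$ be the orthonormal Legendre polynomials of degrees one and two on $[0,1]$, and let $\phi_v(x,x')=P_v(x)P_v(x')$. Write $P_v(x_1)=\iint b_v(x_1,x_2,x_3)\,dx_2dx_3$, where $b_v$ is a polynomial in $1_{x_2<x_1}$ and $1_{x_3<x_1}$. Define the kernels
$$g_v(z_1,\dots,z_5)=b_v(x_1,x_2,x_3)\,b_v(x_1',x_4',x_5'),\qquad z_i=(x_i,x_i').$$
Integrating $g_v$ over all but one argument gives $\phi_v$ for the first argument and zero for the others. Hence a multiple of the symmetrization of $g_1\otimes g_1+\frac12g_2\otimes g_2$ satisfies (D1), with positive eigenvalues $1$ and $1/2$. In particular $\kappa=\sqrt2$.

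Take $K=1$, $p=n$ and $\varepsilon_{t,i}=1/2+s_{t,i}r_t$. Here the $s_{t,i}$ are fair signs, the $r_t$ are uniform on $[0,1/2]$, and all are independent. The $\omega_{l,1}$ are uncorrelated, so (C7) holds with $M=1$. However, $\omega_{l,2}$ does not depend on $l$.

By (S.10) with $M=2$, the normalized statistic is
$$\Big(\max_l\omega_{l,1}^2-a_N\Big)+\tfrac12\omega_{1,2}^2+o_P(1).$$
By Lemma 2, the first term converges in law to a variable $Y$ with distribution function $\exp(-\pi^{-1/2}e^{-y/2})$. The second is nonnegative with mean $1/2$. By Fatou's lemma, every subsequential limit therefore has mean at most $EY+1/2$. The limit asserted with $\kappa=\sqrt2$ is the law of $Y+\log2$, whose mean is larger. So (C7) with $M=1$ does not imply the conclusion.
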